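# When duality of channels and codes is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renes showed that dual conditional entropies of a classical-quantum channel and of its dual channel add up to the logarithm of the alphabet size. Both channels come from one quantum channel that measures its input, and the identity is a case of equality in the uncertainty relation with quantum memory. Working in finite dimensions, we replace this hypothesis by a necessary and sufficient one. For any two measurements and any tripartite state, equality for a single Rényi entropy, of order interior to its data-processing range, is equivalent to a factorization into commuting operators. It then holds for a general class of entropies. For Fourier-conjugate bases of a finite Abelian group and pure tripartite states we find all solutions. They are direct sums of explicit irreducible states, which up to equivalence are in bijection with *pairs* of irreducible ensembles. Renes's theorem is the case in which the second ensemble is trivial. This determines all quantum channels obeying the duality identity, and the identity persists under all nested group codes. We also give two non-conjugate bases whose uncertainty bound is attained, but only with entangled memory.

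## 1 Introduction

A quantum channel $\mathcal N$ with $d$-dimensional input contains two channels with classical input. Sending standard basis states to the receiver gives a channel $W$, and sending conjugate basis states to the environment gives a channel $W'$. If $\mathcal N$ begins by measuring in the standard basis, then $W'$ is the dual channel $W^\perp$. For this case the main theorem of Renes [1, Theorem 2] states that
$$
\mathsf H(W)+\mathsf H^\perp(W')=\log d \tag{1}
$$
for a large class of conditional entropies $\mathsf H$ with duals $\mathsf H^\perp$. For general $\mathcal N$, the uncertainty relation with quantum memory [2–5] gives only "$\ge$".

Here we determine exactly when (1) holds, for finite-dimensional systems. For the von Neumann entropy the question goes back to Renes and Boileau [2], who noted that equality holds if either party can predict one of the two observables perfectly. The closest earlier work is by Coles, Yu and Zwolak [6]. They reduced the question to Petz's recovery equation, solved it for $\mathbb Z_d$ when the receiver is uncorrelated with one of the observables, and found further families of examples. The link with reversibility also appears in [5], and Berta, Wehner and Wilde made it quantitative [7]. Equality without memory is characterized in [8]. Entropy duality has also been extended to subalgebras [9, 10], but those identities compare an inclusion of algebras with its commutant and do not decide when (1) holds. To our knowledge the general classification has remained open.

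The next section fixes the class of entropies and states the results we quote. Section 3 treats arbitrary measurements and arbitrary states. Theorem 1 gives an algebraic criterion for equality, and shows that equality for one Rényi entropy of interior order forces equality for every entropy in the class. Corollary 1 is an approximate version for smooth entropies. Theorem 2 uses the criterion to exhibit two bases for which equality requires a memory carrying the Mermin–Peres magic square.

Section 4 contains the main result, Theorem 3. It lists all pure tripartite states attaining equality for the conjugate bases of a finite Abelian group, with complete invariants for their irreducible components. Corollary 2 restates this as the necessary and sufficient form of Renes's theorem. Section 5 extends his relation for codes [1, Theorem 3] to all these states and to nested group codes, and proves a converse.

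## 2 Preliminaries

### 2.1 Mathematical setup

All Hilbert spaces are finite-dimensional and all measurements have finitely many outcomes. Logarithms are to base 2, the adjoint is written $*$, and powers of positive operators are taken on their supports. Identity factors are often omitted. We write $D(\rho,\eta)=\operatorname{Tr}\rho(\log\rho-\log\eta)$, $F(\rho,\eta)=\|\sqrt\rho\sqrt\eta\|_1$, and $H$ for the von Neumann entropy.

Let $G$ be an Abelian group of order $d$ with a nondegenerate symmetric bicharacter $\chi$, such as $\chi(x,z)=e^{2\pi ixz/d}$ on $\mathbb Z_d$. The standard basis of $\mathbb C^G$ is $\{|z\rangle\}$ and the conjugate basis is $|\tilde x\rangle=d^{-1/2}\sum_z\chi(x,z)|z\rangle$. Put $X^a|z\rangle=|z+a\rangle$ and $Z^b|z\rangle=\chi(b,z)|z\rangle$. The Weyl operators are $U_g=X^aZ^b$ for $g=(a,b)\in G^2$. With $|\Phi\rangle=d^{-1/2}\sum_z|z\rangle|z\rangle$, the vectors $|\Phi_g\rangle=(U_g\otimes I)|\Phi\rangle$ form the Bell basis, and $\Phi_g$ denotes the corresponding projection.

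### 2.2 Dual entropies

We need only one property of a conditional entropy. It abstracts the argument of [5] and resembles the axioms of [11]. Call a real-valued function $\mathsf H$ of bipartite states *admissible* if
$$
\mathsf H(A'|B')_{\Lambda(\rho)}\ge \mathsf H(A|B)_\rho-\log\lambda \tag{2}
$$
under the following conditions. The map $\Lambda$ from $AB$ to $A'B'$ is completely positive and trace-nonincreasing, $\operatorname{Tr}\Lambda(\rho)=1$, and some channel $\Gamma$ from $B$ to $B'$ satisfies
$$
\Gamma(\rho_B)=\Lambda(\rho)_{B'},\qquad \Lambda(I_A\otimes\eta)\le\lambda\, I_{A'}\otimes\Gamma(\eta)\quad\text{for all }\eta\ge0 .
$$
Applying (2) in both directions shows that $\mathsf H$ is invariant under local isometries. Hence the dual $\mathsf H^\perp(A|B)_\rho:=-\mathsf H(A|C)_\rho$, for pure $\rho_{ABC}$, is well defined and has the same invariance.

Let $\mathsf D$ be a divergence as in [5]. That is, it is monotone under channels, $\mathsf D(\rho,\lambda\eta)=\mathsf D(\rho,\eta)-\log\lambda$, and $\mathsf D(\rho\oplus0,\eta\oplus\eta')=\mathsf D(\rho,\eta)$. Then $\mathsf D$ is nonincreasing in its second argument [5, Lemma 5]. It is also monotone under the maps $\Lambda$ above, as one sees by completing $\Lambda$ to a channel with a failure flag. Therefore
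$$
\mathsf H^\downarrow(A|B)=-\mathsf D(\rho_{AB},I\otimes\rho_B)\qquad\text{and}\qquad \mathsf H^\uparrow(A|B)=\sup_{\eta_B\text{ state}}-\mathsf D(\rho_{AB},I\otimes\eta_B)
$$
are admissible whenever they are finite. (The direct-sum property is not among the four listed in [1], but some such assumption is needed. The function $\mathsf D(\rho,\eta)=-\log\operatorname{Tr}\eta$ has those four properties and makes the left side of (1) vanish.)

We write $\bar H_\alpha^{\uparrow},\bar H_\alpha^\downarrow$ for the entropies of the Petz divergence, $0\le\alpha\le2$, and $\tilde H_\alpha^\uparrow,\tilde H_\alpha^\downarrow$ for those of the sandwiched divergence, $\frac12\le\alpha\le\infty$. At $\alpha=1$ all equal $H=H^\perp$. We use the relations $(\bar H^\uparrow_\alpha)^\perp=\tilde H^\downarrow_{1/\alpha}$ and $(\tilde H_\alpha^\uparrow)^\perp=\tilde H^\uparrow_{\alpha/(2\alpha-1)}$ [12].

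The smooth entropy $H^\varepsilon_{\min}(A|B)_\rho$ is the largest $h$ such that $\rho'\le2^{-h}I\otimes\eta$ for some state $\eta$ and some subnormalized $\rho'$ within purified distance $\varepsilon<1$ of $\rho$. It is admissible because this distance contracts under trace-nonincreasing completely positive maps. Its dual is $H^\varepsilon_{\max}$ [12].

### 2.3 Reversibility

We quote three results that descend from Petz's theory of sufficiency [13]. In the first two, $\mathcal E$ is a channel, $\rho$ is a state, and $\eta\ge0$ satisfies $\operatorname{supp}\rho\subseteq\operatorname{supp}\eta$.

**Fact 1** [14]. Let $\mathcal P_t(Y)=\eta^{\frac12-it}\mathcal E^*\big(\mathcal E(\eta)^{-\frac12+it}\,Y\,\mathcal E(\eta)^{-\frac12-it}\big)\eta^{\frac12+it}$, a trace-nonincreasing map. With the probability density $p(t)=\pi/(1+\cosh2\pi t)$,
$$
D(\rho,\eta)-D(\mathcal E(\rho),\mathcal E(\eta))\ge-2\int_{\mathbb R} p(t)\log F\big(\rho,\mathcal P_t(\mathcal E(\rho))\big)\,dt .
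$$
In particular, if the left side vanishes then $\mathcal P_t(\mathcal E(\rho))=\rho$ for all real $t$.

**Fact 2** [15, 16]. If $\mathcal E$ preserves the Petz divergence of $(\rho,\eta)$ for one $\alpha\in(0,2)$, or the sandwiched divergence for one $\alpha\in(\frac12,\infty)$, then it preserves $D(\rho,\eta)$.

**Fact 3** [17]. If $I(A:C|B)_\theta=0$, then $B=\bigoplus_jB^j_1\otimes B^j_2$ and $\theta=\bigoplus_jq_j\,\theta^j_{AB_1^j}\otimes\theta^j_{B^j_2C}$, for a probability distribution $q$ and states $\theta^j$.

## 3 Equality in the uncertainty relation

### 3.1 Definitions and basic properties

Let $\psi_{AEF}$ be a state, and let $(P_z)$ and $(Q_x)$ be POVMs on $A$ with outcomes $Z$ and $X$. Define
$$
c=\max_{x,z}\big\|\sqrt{P_z}\sqrt{Q_x}\big\|^2,\qquad \Delta=H(Z|E)+H(X|F)+\log c .
$$
The uncertainty relation says $\Delta\ge0$, and we call $\psi$ *saturating* if $\Delta=0$. The general form of (1) is
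$$
\mathsf H(Z|E)+\mathsf H^\perp(X|F)=-\log c. \tag{3}
$$
Exchanging $(Z,E)$ with $(X,F)$ leaves $\Delta$ unchanged and replaces $\mathsf H$ by $\mathsf H^\perp$ in (3).

We say the data are in *standard form* if $\psi$ is pure, $\psi_E$ is invertible and $Q$ is projective. This can always be arranged. First absorb a purifying system into $A$ and restrict $E$ to the support of $\psi_E$. If $Q$ is not projective, apply the isometry $J=\sum_x|x\rangle\otimes\sqrt{Q_x}$, replace $Q_x$ by $|x\rangle\langle x|\otimes I$ and $P_z$ by $JP_zJ^*$, and add to $P$ a number $m\ge1/c$ of elements $(I-JJ^*)/m$. The new outcomes never occur, so neither $c$ nor any entropy changes.

In standard form, set
$$
\rho=\psi_{AE},\qquad\omega=\psi_E,\qquad\tau=\sum_xQ_x\rho Q_x,\qquad \mathcal M(Y)=\sum_z|z\rangle\langle z|\otimes\operatorname{Tr}_A[P_zY],
$$
and $\sigma=\mathcal M(\rho)=\sum_z|z\rangle\langle z|\otimes\sigma_z$. Call an operator on $AE$ *block diagonal* if it commutes with every $Q_x$. Since $\sum_xQ_xP_zQ_x\le cI$,
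$$
\mathcal M(\eta)\le c\,I_Z\otimes\eta_E\qquad\text{for block diagonal }\eta\ge0. \tag{4}
$$
Let $V=\sum_x|x\rangle_X\otimes Q_x$ and $\xi=V\rho V^*$, so that $\xi_{AE}=\tau$. The vector $V|\psi\rangle$ purifies the measured state on $XF$. Hence $\mathsf H^\perp(X|F)=-\mathsf H(X|AE)_\xi$. In particular $H(X|F)=H(\tau)-H(\rho)=D(\rho,\tau)$, and so
$$
\Delta=D(\rho,\tau)-D(\sigma,cI\otimes\omega). \tag{5}
$$

The measurement and the bound (4) can be combined into one channel. Let $\widehat{\mathcal M}$ act on the direct sum of $AE$ and $ZE$ by deleting the off-diagonal blocks and sending $Y\oplus Y'$ to $\mathcal M(Y)+Y'$. For block diagonal $\eta\ge0$ it maps
$$
\Big(\rho\oplus0,\ \ \eta\oplus\big(cI\otimes\eta_E-\mathcal M(\eta)\big)\Big)\ \longmapsto\ \big(\sigma,\ cI\otimes\eta_E\big). \tag{6}
$$
Apply Fact 1 to (6) with $\eta=\tau$, whose support contains that of $\rho$. The output of $\mathcal P_t$ is a direct sum, and only the first summand contributes to the fidelity. Thus
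$$
\Delta\ge-2\int p(t)\log F(\rho,\mathcal R_t(\sigma))\,dt, \tag{7}
$$
where $\mathcal R_t(Y)=c^{-1}K_t\mathcal M^*(Y)K_t^*$ is trace-nonincreasing and $K_t=\tau^{\frac12-it}\omega^{-\frac12+it}$.

Because $\operatorname{Tr}_A[K_t^*K_t]=I$, the map $\Gamma_t(\eta)=K_t(I_A\otimes\eta)K_t^*$ is a channel from $E$ to $AE$. It sends $\omega$ to $\tau$, and its outputs are block diagonal. Consequently, for $\eta\ge0$,
$$
V\mathcal R_t(I_Z\otimes\eta)V^*=c^{-1}\sum_x|x\rangle\langle x|\otimes Q_x\Gamma_t(\eta)Q_x\le c^{-1}I_X\otimes\Gamma_t(\eta). \tag{8}
$$

### 3.2 A criterion for equality

Let $M_z=\omega^{-1/2}\sigma_z\omega^{-1/2}$ be the pretty good measurement for guessing $Z$ from $E$, and put $M_{z,t}=\omega^{it}M_z\omega^{-it}$. Define
$$
S_t=\sum_zP_z\otimes M_{z,t},\qquad S=S_0,\qquad T=\omega^{-1/2}\tau\,\omega^{-1/2}.
$$
If $Q$ is a basis $\{|x\rangle\}$, then $T=\sum_x|x\rangle\langle x|\otimes N_x$, where $(N_x)$ is the pretty good measurement for guessing $X$ from $E$.

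**Theorem 1.** *For any state $\psi_{AEF}$ and any two POVMs on $A$, the following are equivalent.*

*(a) $\psi$ is saturating.*

*(b) Equation (3) holds whenever $\mathsf H$ is admissible or is the dual of an admissible entropy.*

*(c) Equation (3) holds for at least one of $\bar H^\uparrow_\alpha,\bar H^\downarrow_\alpha$ with $0<\alpha<2$, or $\tilde H^\uparrow_\alpha,\tilde H^\downarrow_\alpha$ with $\frac12<\alpha<\infty$.*

*(d) In standard form, $c\rho=\omega^{1/2}ST\omega^{1/2}$, and $S_tT=TS_t$ for all real $t$.*

The algebraic part of the argument is the following lemma, proved in Appendix A.

**Lemma 1.** *Assume standard form. If $\mathcal R_t(\sigma)=\rho$ for all real $t$, then (d) holds. If in addition both measurements are bases, then*
$$
M_{z,t}N_x=0\quad\text{for all real }t\text{ whenever }|\langle z|x\rangle|^2<c. \tag{9}
$$
*Conversely, (d) implies $\mathcal R_0(\sigma)=\rho$.*

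*Proof of Theorem 1.* That (a) implies (d) follows from (7) and Lemma 1.

Assume (d), and let $\mathsf H$ be admissible. Apply (2) to $\xi$ with $\Lambda(Y)=\mathcal M(V^*YV)$ and $\Gamma=\operatorname{Tr}_A$. Since $V^*(I\otimes\eta)V=\sum_xQ_x\eta Q_x$, inequality (4) allows $\lambda=c$. This gives the usual bound
$$
\mathsf H(Z|E)\ge\mathsf H(X|AE)_\xi-\log c .
$$
Next apply (2) to $\sigma$ with $\Lambda(Y)=V\mathcal R_0(Y)V^*$ and $\Gamma=\Gamma_0$. Lemma 1 gives $\Lambda(\sigma)=\xi$, and (8) allows $\lambda=1/c$. This is the reverse inequality, so (3) holds. In particular $\Delta=0$. The same reasoning then applies with $(Z,E)$ and $(X,F)$ exchanged, which gives (3) for the dual of $\mathsf H$. This proves (b), and (b) clearly implies (c).

Assume (c), with $\alpha\ne1$ as otherwise there is nothing to prove. After exchanging roles if necessary, $\mathsf H$ is either one of the listed entropies of type $\downarrow$, or $\tilde H^\uparrow_\alpha$ with $\alpha>1$. Pass to standard form and let $\mathsf D$ be the underlying divergence. Then $\mathsf H^\perp(X|F)=\mathsf D(\xi,I\otimes\eta')$, where $\eta'=\tau$ in the first case and $\eta'$ is an optimal state in the second. With $\eta=\sum_xQ_x\eta'Q_x$,
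$$
\mathsf H^\perp(X|F)\ \ge\ \mathsf D(\rho,\eta)\ \ge\ \mathsf D(\sigma,cI\otimes\eta_E)\ \ge\ -\mathsf H(Z|E)-\log c .
$$
The first step applies $V^*(\cdot)V$, the second applies (6), and the third is the definition of $\mathsf H$. By hypothesis all three are equalities. Also $\operatorname{supp}\rho\subseteq\operatorname{supp}\eta$, because either $\eta=\tau$, or $\alpha>1$ and $\mathsf D(\rho,\eta)$ is finite. Fact 2 applied to (6) gives $D(\rho,\eta)=D(\sigma,cI\otimes\eta_E)$. Since $\eta$ is block diagonal,
$$
D(\rho,\eta)=D(\rho,\tau)+D(\tau,\eta),\qquad D(\sigma,cI\otimes\eta_E)=D(\sigma,cI\otimes\omega)+D(\omega,\eta_E).
$$
Using (5) we obtain $\Delta+[D(\tau,\eta)-D(\omega,\eta_E)]=0$. The bracket is nonnegative by monotonicity under $\operatorname{Tr}_A$, so $\Delta=0$. ∎

The sandwiched range in (c) cannot be closed. For the qubit state $\cos\vartheta|0\rangle+\sin\vartheta|1\rangle$ with $0<\vartheta<\pi/4$, conjugate bases and no memory,
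$$
H_{\min}(Z)+H_{\max}(X)=-\log\cos^2\vartheta+\log(2\cos^2\vartheta)=1 .
$$
Yet $S$ and $T$ do not commute, so $\Delta>0$.

For states that are not saturating, (7) gives a reverse uncertainty relation with no dependence on dimension. The use of recovery maps for remainder terms here follows [7].

**Corollary 1.** *For any state and any two POVMs, let $\delta=\sqrt{1-2^{-\Delta}}$. If $\varepsilon\ge0$ and $\varepsilon+\delta<1$, then*
$$
H^\varepsilon_{\min}(Z|E)+H_{\max}^{\varepsilon+\delta}(X|F)\le-\log c .
$$

*Proof.* Let $\mathcal R$ and $\Gamma$ be the averages of $\mathcal R_t$ and $\Gamma_t$ under $p$. By (7) and concavity, $F(\rho,\mathcal R(\sigma))^2\ge2^{-\Delta}$. Let $\sigma'\le2^{-h}I\otimes\eta$ be optimal for $h=H_{\min}^\varepsilon(Z|E)$. By the triangle inequality $V\mathcal R(\sigma')V^*$ is within purified distance $\varepsilon+\delta$ of $\xi$. By (8) it is at most $2^{-h}c^{-1}I\otimes\Gamma(\eta)$. Hence $H_{\min}^{\varepsilon+\delta}(X|AE)_\xi\ge h+\log c$, and duality gives the claim. ∎

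### 3.3 Equality can require entangled memory

Take an orthonormal basis of $\mathbb C^{14}$ consisting of $e_0$, nine vectors $e_{jk}$ with $1\le j,k\le3$, and $f_1,f_2,f_1',f_2'$. Let $\zeta=e^{2\pi i/3}$. For sign vectors $r,s\in\{\pm1\}^3$ with $r_1r_2r_3=1$ and $s_1s_2s_3=-1$, define
$$
|z_{j,r}\rangle=\frac{e_0+\zeta^jf_1+\zeta^{2j}f_2}{\sqrt{12}}+\frac12\sum_kr_ke_{jk},\qquad
|x_{k,s}\rangle=\frac{e_0+\zeta^kf'_1+\zeta^{2k}f'_2}{\sqrt{12}}+\frac12\sum_js_je_{jk}.
$$
The twelve vectors $|z_{j,r}\rangle$ together with $f_1',f_2'$ form an orthonormal basis. So do the twelve vectors $|x_{k,s}\rangle$ together with $f_1,f_2$. The overlap $\langle z_{j,r}|x_{k,s}\rangle$ is $\frac13$ if $r_k=s_j$ and $-\frac16$ otherwise. All other overlaps between the two bases have modulus at most $1/\sqrt{12}$, so $c=\frac19$.

Consider the magic square [18] of two-qubit Pauli operators
$$
(O_{jk})=\begin{pmatrix}XI&IX&XX\\ IZ&ZI&ZZ\\-XZ&-ZX&YY\end{pmatrix}.
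$$
Each row consists of commuting operators with product $I$, and each column of commuting operators with product $-I$. With $|\Phi\rangle$ maximally entangled on $E\otimes F=\mathbb C^4\otimes\mathbb C^4$, let
$$
|\psi_0\rangle=\tfrac12\,e_0\otimes|\Phi\rangle+\tfrac1{\sqrt{12}}\sum_{j,k}e_{jk}\otimes(O_{jk}\otimes I)|\Phi\rangle .
$$

**Theorem 2.** *For these two bases, a pure state is saturating if and only if it equals $\psi_0\otimes\phi_{E'F'}$ for some pure $\phi$, up to isometries on the two memories. In every saturating state, pure or mixed, $A$ is entangled with $E$.*

*Proof.* We have $\langle z_{j,r}|\psi_0\rangle=3^{-1/2}(\Pi_{j,r}\otimes I)|\Phi\rangle$, where $\Pi_{j,r}=\frac14(I+\sum_kr_kO_{jk})$ is a rank-one projection. There are thus twelve equally likely outcomes with pure conditional states, and $H(Z|E)=\log12-\log4$. The columns likewise give $H(X|F)=\log3$. So $\psi_0$ is saturating, and so is $\psi_0\otimes\phi$.

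Conversely, let $\psi$ be pure and saturating, with $\omega$ invertible. By (9), $M_z$ and $N_x$ vanish for the two extra outcomes of each basis. Moreover $S_tT=\frac13\mathbf M_t\mathbf N^*$, where
$$
\mathbf M_t=\sum_z|z\rangle\otimes M_{z,t},\qquad\mathbf N=\sum_x|x\rangle\otimes N_x .
$$
Commutation gives $\mathbf M_t\mathbf N^*=\mathbf N\mathbf M_t^*$. Multiply on the right by $e_0\otimes I$. Since $\mathbf N^*(e_0\otimes I)=\mathbf M_t^*(e_0\otimes I)=I/\sqrt{12}$, we get $\mathbf M_t=\mathbf N$ for all $t$. In particular every $M_z$ commutes with $\omega$.

The components of $\mathbf M_0=\mathbf N$ along $f_1,f_2,f_1',f_2'$ give $\sum_rM_{j,r}=\sum_sN_{k,s}=I/3$ for all $j,k$. The component along $e_{jk}$ lets us define
$$
O'_{jk}:=3\sum_rr_kM_{j,r}=3\sum_ss_jN_{k,s}.
$$
Then $I-r_kO'_{jk}=6\sum_{s:\,s_j\ne r_k}N_{k,s}$, which annihilates $M_{j,r}$ by (9). So $O'_{jk}M_{j,r}=r_kM_{j,r}$, and similarly $O'_{jk}N_{k,s}=s_jN_{k,s}$. Summing over $r$ or $s$ shows that the $O'_{jk}$ are self-adjoint involutions obeying the row and column relations of the magic square.

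Expressing $O'_{33}$ through its row and through its column shows that $O'_{12}$ and $O'_{21}$ anticommute. Exchanging the first two columns shows the same for $O'_{11}$ and $O'_{22}$. The remaining pairs among these four commute, and the other five entries are signed products of them. Hence $E\cong\mathbb C^4\otimes E'$ with $O'_{jk}=O_{jk}\otimes I$, and $\omega=\frac I4\otimes\gamma$ for a state $\gamma$. Now
$$
\sqrt3\,\mathbf N=\tfrac12e_0\otimes I+\tfrac1{\sqrt{12}}\sum_{j,k}e_{jk}\otimes O'_{jk},
$$
so Theorem 1(d) gives $\rho=3\,\omega^{1/2}\mathbf N\mathbf N^*\omega^{1/2}=(\psi_0)_{AE}\otimes\gamma$. Uniqueness of purifications proves the first claim.

If a mixed state is saturating, adjoining its purifying system to $F$ cannot increase $\Delta$, so its $AE$ marginal has the same form. In $\psi_0$ we have $H(AE)=2$ and $H(A)=\frac12+\frac34\log12>2$. Thus $(\psi_0)_{AE}$ is entangled. ∎

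## 4 Dual channels

From now on $A=\mathbb C^G$ is measured in the standard and conjugate bases, so $c=1/d$, and $\psi$ is pure. Then $\Delta$ depends only on $\rho=\psi_{AE}$, which may be any bipartite state:
$$
\Delta=H(Z|E)+H(X|E)-H(A|E)-\log d. \tag{10}
$$
We call $\rho$ saturating if $\Delta=0$.

### 4.1 Irreducible states and ensembles

A *component* of $\rho_{AE}$ is a nonzero block $\Pi\rho$, normalized and regarded as a state on $A\otimes\operatorname{ran}\Pi$, where $\Pi$ is a minimal nonzero projection on $E$ commuting with $\rho$. The state is *irreducible* if only scalar operators on $E$ commute with it. Every state is a weighted direct sum, along $E$, of irreducible components.

Components correspond to irreducible subrepresentations of the $*$-algebra generated by the operators $\langle z|\rho|z'\rangle$. By Schur's lemma, a component of a direct sum is therefore unitarily equivalent to a component of one of the summands. By (10), the gap $\Delta$ of a direct sum is the average of the gaps. So *a state is saturating if and only if all its components are*. We call two states *equivalent* if they are related by a Weyl operator on $A$ and a unitary on $E$.

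An *ensemble* $\mu=(\mu_a)_{a\in G}$ is a family of positive operators whose sum $\bar\mu$ has unit trace. In other words it is a classical-quantum channel with an input distribution, and we assume neither symmetry nor uniformity. Its components and irreducibility are those of the state $\sum_a|a\rangle\langle a|\otimes\mu_a$. Two ensembles are equivalent if they differ by a unitary and a translation $a\mapsto a+k$.

### 4.2 Classification of saturating states

Given ensembles $\mu$ on $E_1$ and $\nu$ on $E_2$, define
$$
\Omega(\mu,\nu)=\sum_{a,b}(\Phi_{(a,b)})_{AA'}\otimes\mu_a\otimes\nu_b,\qquad E=A'E_1E_2 .
$$
This is the Choi state of a channel with independent shift and phase errors, whose receiver gets separate quantum side information about each.

Suppose $\mu$ and $\nu$ are irreducible. Let $G_\mu$ be the subgroup of those $k$ for which some unitary $u_k$ satisfies $u_k\mu_au_k^*=\mu_{a+k}$ for all $a$. Define $G_\nu$ and unitaries $v_l$ in the same way. For $h=(k,l)\in G_\mu\times G_\nu$ put
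$$
Y_h=(U_h^{\mathsf T})_{A'}\otimes u_k\otimes v_l .
$$
Since $(I\otimes U_h^{\mathsf T})|\Phi_g\rangle\propto|\Phi_{g+h}\rangle$, each $Y_h$ commutes with $\Omega(\mu,\nu)$. By irreducibility $u_k$ and $v_l$ are unique up to phases, so $Y_hY_{h'}\propto Y_{h+h'}$.

Choose a subgroup $L\subseteq G_\mu\times G_\nu$ that is maximal among those on which the $Y_h$ commute. Let $\Pi$ project onto a joint eigenspace of these $Y_h$, with eigenvalues $\lambda_h$. Define
$$
\rho(\mu,\nu)=|L|\;\Pi\,\Omega(\mu,\nu)\qquad\text{on }A\otimes\operatorname{ran}\Pi. \tag{11}
$$
This has unit trace, because $\Pi=|L|^{-1}\sum_{h\in L}\lambda_h^{-1}Y_h$, while $\Omega_E=\frac Id\otimes\bar\mu\otimes\bar\nu$ and $U_h$ is traceless for $h\ne0$.

**Theorem 3.** *Let $G$ be a finite Abelian group. A state $\rho_{AE}$ is saturating for the standard and conjugate bases if and only if, up to an isometry on $E$, it is a weighted direct sum of states (11). Moreover, $(\mu,\nu)\mapsto\rho(\mu,\nu)$ induces a bijection from pairs of equivalence classes of irreducible ensembles onto equivalence classes of irreducible saturating states.*

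We need a lemma on intertwiners, proved in Appendix B.

**Lemma 2.** *Let $\mu,\nu$ be irreducible. If $B\ne0$ satisfies $B(\mu_a\otimes\nu_b)=(\mu_{a+k}\otimes\nu_{b+l})B$ for all $a,b$, then $k\in G_\mu$, $l\in G_\nu$ and $B\propto u_k\otimes v_l$.*

*Proof of Theorem 3.* **Step 1: $\Omega=\Omega(\mu,\nu)$ is saturating.** The two measurements leave $E$ with the ensembles
$$
\langle z|\Omega|z\rangle=\frac1d\sum_y|y\rangle\langle y|\otimes\mu_{z-y}\otimes\bar\nu,\qquad
\langle\tilde x|\Omega|\tilde x\rangle=\frac1d\sum_y|\tilde y\rangle\langle\tilde y|\otimes\bar\mu\otimes\nu_{x+y}. \tag{12}
$$
Hence $H(Z|E)=H(a|E_1)_\mu$ and $H(X|E)=H(b|E_2)_\nu$. Orthogonality of the Bell states gives $H(A|E)=H(a|E_1)_\mu+H(b|E_2)_\nu-\log d$. So (10) vanishes.

**Step 2: every irreducible saturating $\rho$ is a component of some $\Omega(\mu,\nu)$ with $\mu,\nu$ irreducible.** Put $\rho_g=U_g\rho U_g^*$. As in the proofs of the uncertainty relation from strong subadditivity [2, 19], consider
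$$
\theta=d^{-2}\sum_{a,b}|a\rangle\langle a|\otimes|b\rangle\langle b|\otimes\rho_{(a,b)} .
$$
Averaging over $b$ dephases $A$ in the standard basis, averaging over $a$ dephases it in the conjugate basis, and averaging over both gives $\frac Id\otimes\rho_E$. Comparison with (10) yields $I(a:b|AE)_\theta=\Delta=0$. By Fact 3 there are a decomposition $AE=\bigoplus_jE_1^j\otimes E_2^j$ and ensembles $\mu^j,\nu^j$ such that
$$
d^{-2}\rho_{(-a,-b)}=\bigoplus_jq_j\,\mu^j_a\otimes\nu^j_b\qquad\text{for all }a,b. \tag{13}
$$

This decomposition mixes $A$ with $E$. We move it into the memory by teleportation [20]. Adjoin two copies $A',A''$ of $A$ to the memory, in the state $\Phi_0$, and average over conjugation by $U_g\otimes\bar U_g$ on $AA'$. These unitaries form an Abelian group whose joint eigenprojections are the $\Phi_g$, so the average dephases $AA'$ in the Bell basis. Using $\langle\Phi_g|_{AA'}\big(|\phi\rangle_A|\Phi\rangle_{A'A''}\big)=d^{-1}U_g^*|\phi\rangle_{A''}$, we find
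$$
d^{-2}\sum_g(\rho_g)_{AE}\otimes\big[(\bar U_g\otimes I)\Phi_0(\bar U_g\otimes I)^*\big]_{A'A''}
=d^{-2}\sum_g(\Phi_g)_{AA'}\otimes(\rho_{-g})_{A''E}. \tag{14}
$$
Regard both sides as states of $A$ with memory $A'A''E$. The bracketed projections are mutually orthogonal, so $\rho$ is a component of the left side. By (13) the right side is $\bigoplus_jq_j\,\Omega(\mu^j,\nu^j)$. Splitting each $\mu^j$ and $\nu^j$ into components makes it a weighted direct sum of states $\Omega(\mu,\nu)$ with $\mu,\nu$ irreducible. So $\rho$ is unitarily equivalent to a component of one of these.

**Step 3: the components of $\Omega(\mu,\nu)$ are the states (11).** Write an operator on $E$ as $\sum_{h\in G^2}U_h^{\mathsf T}\otimes B_h$. The operators
$$
(I\otimes U_h^{\mathsf T})\Phi_g=\Phi_{g+h}(I\otimes U_h^{\mathsf T})\ \propto\ |\Phi_{g+h}\rangle\langle\Phi_g|
$$
are linearly independent. So the given operator commutes with $\Omega$ exactly when each $B_{(k,l)}$ satisfies the relation in Lemma 2. The algebra $\mathcal Y$ of operators on $E$ commuting with $\Omega$ therefore has the $Y_h$ as a basis.

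Conjugation by $Y_{h'}$ multiplies each $Y_h$ by a phase. An element of $\mathcal Y$ that commutes with all $Y_{h'}$, $h'\in L$, is thus a combination of those $Y_h$ that do. By maximality of $L$ these have $h\in L$. So the span of $\{Y_h:h\in L\}$ is a maximal Abelian $*$-subalgebra of $\mathcal Y$, and its minimal projections $\Pi$ are minimal in $\mathcal Y$. Hence $\Omega=\bigoplus_\Pi\Pi\Omega$ is a decomposition into components. Together with Steps 1 and 2, this proves the first assertion and surjectivity.

**Step 4: the map is well defined and injective.** The state $\Omega$ commutes with $U_g\otimes\bar U_g$ on $AA'$. Conjugation by this unitary multiplies $Y_h$ by a character of $h$, and every character of $L$ arises from some $g$. The eigenvalue lists $(\lambda_h)$ of two joint eigenspaces differ by a character of $L$. So these conjugations permute the projections $\Pi$ transitively, and all components of $\Omega$ are equivalent. Translating $\mu$ and $\nu$ amounts to conjugating $\Omega$ by a Weyl operator on $A'$. The class of $\rho(\mu,\nu)$ thus depends only on the classes of $\mu$ and $\nu$.

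Finally, $\Pi$ commutes with all the operators in (12). Every component of the ensemble $(\langle z|\rho(\mu,\nu)|z\rangle)_z$ is therefore equivalent to $\mu$, and every component of $(\langle\tilde x|\rho(\mu,\nu)|\tilde x\rangle)_x$ is equivalent to $\nu$. Equivalent states give equivalent ensembles, so the class of the state determines both classes. ∎

The case treated in [1] is that of the trivial ensemble $\nu_b=1/d$ on $E_2=\mathbb C$. Taking $L=\{0\}\times G$ and $\Pi=|0\rangle\langle0|_{A'}$ gives
$$
\rho(\mu,\nu)=\sum_a|a\rangle\langle a|\otimes\mu_a. \tag{15}
$$
Direct sums of these are exactly the states for which $Z$ can be read from $F$, the hypothesis of [1, Lemma 1].

For a qubit the whole list is short. Write $\mu_\pm=\mu_0\pm\mu_1$ and $\nu_\pm=\nu_0\pm\nu_1$, and choose $u_1,v_1$ self-adjoint when they exist. Evaluating (11) gives, up to equivalence,
$$
\rho(\mu,\nu)=\begin{cases}
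\frac14(\mu_++Z_AZ_{A'}\,\mu_-)(\nu_++X_AX_{A'}\,\nu_-)&\text{if }G_\mu=G_\nu=0,\\[2pt]
\frac12(\mu_++Z_A\,\mu_-)(\nu_++X_A\,u_1\nu_-)&\text{if }G_\mu=\mathbb Z_2,\\[2pt]
\frac12(\mu_++Z_A\,\mu_-v_1)(\nu_++X_A\,\nu_-)&\text{if }G_\nu=\mathbb Z_2 .
\end{cases}
$$
In the last two cases the memory is $E_1E_2$.

### 4.3 Entropic relations between a channel and its complement

Let $\mathcal N$ be any quantum channel from $\mathbb C^G$ to $E$, with Stinespring isometry $|z\rangle\mapsto|\varphi_z\rangle_{EF}$ and complementary channel $\mathcal N^\sharp$ to $F$. Put
$$
W(z)=\mathcal N(|z\rangle\langle z|),\qquad W'(x)=\mathcal N^\sharp(|\tilde x\rangle\langle\tilde x|),\qquad W'_{\rm sym}(x)=\frac1d\sum_y|y\rangle\langle y|\otimes W'(x-y).
$$
As in [1], $\mathsf H(W)$ is the entropy of a uniform input given the output, and $W^\perp(x)$ is the $CF$ marginal of $d^{-1/2}\sum_z\chi(x,z)|z\rangle_C|\varphi_z\rangle_{EF}$.

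**Corollary 2.** *For any quantum channel $\mathcal N$ on $\mathbb C^G$, the following are equivalent.*

*(i) Equation (1) holds for all admissible entropies and their duals.*

*(ii) Equation (1) holds for one entropy listed in Theorem 1(c).*

*(iii) Up to an isometry on the output, the Choi state of $\mathcal N$ is a weighted direct sum of states (11).*

*(iv) Each of $W'_{\rm sym}$ and $W^\perp$ can be obtained from the other by a channel acting on the output.*

*Proof.* Measuring $A$ in the purified Choi state produces $W(z)$ on $E$, or $W'(-x)$ on $F$, with uniform outcomes. So (i)–(iii) are each equivalent to $\Delta=0$ by Theorems 1 and 3.

For the channel that measures in the standard basis and then applies $W$, condition (iii) holds by (15). This recovers Renes's theorem, and in particular $H(W)+H(W^\perp)=\log d$. Now let $\mathcal E$ measure $C$ in the conjugate basis. A direct calculation gives $\mathcal E\circ W^\perp=W'_{\rm sym}$, and clearly $H(W'_{\rm sym})=H(W')$. With $\eta$ the average output of $W^\perp$,
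$$
\Delta=H(W'_{\rm sym})-H(W^\perp)=\frac1d\sum_x\Big[D(W^\perp(x),\eta)-D\big(\mathcal E(W^\perp(x)),\mathcal E(\eta)\big)\Big].
$$
If (iv) holds this vanishes. If it vanishes, the map $\mathcal P_0$ of Fact 1, completed to a channel, reverses $\mathcal E$ on every $W^\perp(x)$. ∎

## 5 Codes and channels

A group code is a subgroup $C\subseteq G^n$. Its dual is $C^\perp=\{x:\chi(x,a)=1\text{ for all }a\in C\}$, with $\chi$ extended multiplicatively to $G^n$. For the outcomes of measuring $\psi^{\otimes n}$, write $Z/C$ for the coset $Z^n+C$, that is, the syndrome. Define $X/C^\perp$ in the same way.

**Theorem 4.** *Let $\psi_{AEF}$ be pure and saturating. For all group codes $C_2\subseteq C_1\subseteq G^n$, and every $\mathsf H$ that is admissible or the dual of an admissible entropy,*
$$
\mathsf H\big(Z/C_2\,\big|\,E^n,\ Z/C_1\big)+\mathsf H^\perp\big(X/C_1^\perp\,\big|\,F^n,\ X/C_2^\perp\big)=\log\frac{|C_1|}{|C_2|}. \tag{16}
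$$
*Conversely, let $\psi$ be pure and let $C$ be one group code of any length. If (16) holds for both $\{0\}\subseteq C$ and $C\subseteq G^n$, each for some entropy listed in Theorem 1(c), then $\psi$ is saturating.*

For the states (15) and linear codes, the two pairs $\{0\}\subseteq C$ and $C\subseteq G^n$ give the two identities of [1, Theorem 3], with cosets in place of coordinates.

*Proof.* Let $P^C$ and $Q^C$ be the projective measurements of $Z/C$ and $X/C^\perp$. Then $Q_x^C=|C|^{-1}\sum_{a\in C}\chi(x,a)X^a$. Hence $Q^C$ commutes with $P^{C'}$ whenever $C\subseteq C'$, and
$$
P_z^{C_2}Q_x^{C_1}P_z^{C_2}=\frac{|C_2|}{|C_1|}\,Q_x^{C_2}P_z^{C_2}.
$$
So the pair $(P^{C_2},Q^{C_1})$ has $c=|C_2|/|C_1|$.

The measurements $P^{C_1}$ and $Q^{C_2}$ commute with each other and with both members of this pair. Perform them on $\psi^{\otimes n}$, giving the first outcome to $E^n$ and the second to $F^n$. For the resulting mixed state and the pair $(P^{C_2},Q^{C_1})$, equation (3) is exactly (16). By the chain rule, the gap of this state is $f(C_2)-f(C_1)$, where
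$$
f(C)=H(Z/C\,|\,E^n)-H(X/C^\perp\,|\,F^n)+\log|C| .
$$
Gaps are nonnegative, so $f$ is nonincreasing under inclusion. Also $f(\{0\})-f(G^n)=n\Delta$.

If $\Delta=0$, then $f$ is constant and Theorem 1 gives (16). Under the converse hypothesis, Theorem 1 gives $f(\{0\})=f(C)=f(G^n)$, so $\Delta=0$. ∎

## 6 Discussion

The duality identity does not require a channel that measures its input. For conjugate bases it holds exactly when the Choi state is assembled from independent shift and phase errors, using projection onto symmetry sectors and heralded mixtures. By Theorem 4 with $\mathsf H=H_{\min}$, for each such channel and each group code, the receiver's optimal probability of guessing the input from the output and the syndrome equals the decoupling quality, in the sense of [1], of the dual syndrome from the actual environment.

Several questions remain. For non-conjugate measurements we have the criterion of Theorem 1 but no list of solutions, and Theorem 2 shows that such a list would have to include contextual structures. Corollary 1 shows that the identity is stable for smooth entropies, independently of dimension. We do not know whether a small gap forces a state to lie near the family of Theorem 3, uniformly in the dimension of the memory. Finally, our proofs use finite dimensionality throughout.

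## References

[1] J. M. Renes, "Duality of channels and codes," IEEE Trans. Inf. Theory **64**, 577 (2018); arXiv:1701.05583.

[2] J. M. Renes and J.-C. Boileau, "Conjectured strong complementary information tradeoff," Phys. Rev. Lett. **103**, 020402 (2009).

[3] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, "The uncertainty principle in the presence of quantum memory," Nature Phys. **6**, 659 (2010).

[4] M. Tomamichel and R. Renner, "Uncertainty relation for smooth entropies," Phys. Rev. Lett. **106**, 110506 (2011).

[5] P. J. Coles, R. Colbeck, L. Yu and M. Zwolak, "Uncertainty relations from simple entropic properties," Phys. Rev. Lett. **108**, 210405 (2012).

[6] P. J. Coles, L. Yu and M. Zwolak, "Relative entropy derivation of the uncertainty principle with quantum side information," arXiv:1105.4865.

[7] M. Berta, S. Wehner and M. M. Wilde, "Entropic uncertainty and measurement reversibility," New J. Phys. **18**, 073004 (2016).

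[8] K. Abdelkhalek et al., "Optimality of entropic uncertainty relations," Int. J. Quantum Inf. **13**, 1550045 (2015).

[9] J. M. Magán and D. Pontello, "Quantum complementarity through entropic certainty principles," arXiv:2005.01760.

[10] B. Bergh, L. Gao and M. Rahaman, "Conditioning on subalgebras – entropy duality and generalized quantum Stein's lemma in von Neumann algebras," arXiv:2610.00772.

[11] G. Gour, M. M. Wilde, S. Brandsen and I. J. Geng, "Inevitability of knowing less than nothing," Quantum **8**, 1529 (2024).

[12] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016).

[13] D. Petz, "Sufficient subalgebras and the relative entropy of states of a von Neumann algebra," Commun. Math. Phys. **105**, 123 (1986).

[14] M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, "Universal recovery maps and approximate sufficiency of quantum relative entropy," Ann. Henri Poincaré **19**, 2955 (2018).

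[15] F. Hiai, M. Mosonyi, D. Petz and C. Bény, "Quantum $f$-divergences and error correction," Rev. Math. Phys. **23**, 691 (2011).

[16] A. Jenčová, "Preservation of a quantum Rényi relative entropy implies existence of a recovery map," J. Phys. A **50**, 085303 (2017); "Rényi relative entropies and noncommutative $L_p$-spaces II," Ann. Henri Poincaré **22**, 3235 (2021).

[17] P. Hayden, R. Jozsa, D. Petz and A. Winter, "Structure of states which satisfy strong subadditivity of quantum entropy with equality," Commun. Math. Phys. **246**, 359 (2004).

[18] N. D. Mermin, Phys. Rev. Lett. **65**, 3373 (1990); A. Peres, Phys. Lett. A **151**, 107 (1990).

[19] M. Christandl and A. Winter, "Uncertainty, monogamy, and locking of quantum correlations," IEEE Trans. Inf. Theory **51**, 3159 (2005).

[20] C. H. Bennett et al., "Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels," Phys. Rev. Lett. **70**, 1895 (1993).

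## A Recovery and commutation

The first part of the proof adapts the multiplicative-domain argument from the theory of sufficiency [13, 15].

*Proof of Lemma 1.* The hypothesis $\mathcal R_t(\sigma)=\rho$ reads
$$
c\rho=\tau^{\frac12-it}S_t\,\tau^{\frac12+it}\qquad\text{for all real }t. \tag{17}
$$
Let $\Pi$ be the support projection of $\tau$, so that $\Pi S_t\Pi=c\,\tau^{-\frac12+it}\rho\,\tau^{-\frac12-it}$. Then
$$
\begin{aligned}
c^2\operatorname{Tr}[\rho^2\tau^{-1}]=\operatorname{Tr}[\tau S_t\Pi S_t]
&\le\operatorname{Tr}[\tau S_t^2]\\
&\le\sum_z\operatorname{Tr}[\tau\,(P_z\otimes M_{z,t}^2)]\\
&\le c\sum_z\operatorname{Tr}[\omega M_{z,t}^2]=c^2\operatorname{Tr}[\sigma^2(cI\otimes\omega)^{-1}]\\
&\le c^2\operatorname{Tr}[\rho^2\tau^{-1}].
\end{aligned} \tag{18}
$$
The second inequality is the Kadison–Schwarz inequality for the unital map $\mathcal M^*$. The third is (4). The fourth is monotonicity of the Petz divergence of order 2 under (6). All four are therefore equalities.

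Equality in the first gives $(I-\Pi)S_t\tau^{1/2}=0$, so $S_t$ commutes with $\Pi$. Now (17) gives $\Pi S_t=\tau^{it}S\tau^{-it}$, and hence $\tau^{it}S_s=S_{s+t}\tau^{it}$ for all real $s,t$. Since also $\omega^{-it}S_{s+t}=S_s\omega^{-it}$, the operator $\tau^w\omega^{-w}$ commutes with every $S_s$ when $w$ is imaginary. It is an entire function of $w$, so the same holds for all complex $w$.

In particular $K_0=\tau^{1/2}\omega^{-1/2}$ commutes with the self-adjoint operators $S_s$, and so does $T=K_0^*K_0$. Equation (17) at $t=0$ becomes
$$
c\rho=\omega^{1/2}K_0^*SK_0\,\omega^{1/2}=\omega^{1/2}ST\omega^{1/2}.
$$
This proves (d).

If both measurements are bases, equality in the third inequality of (18) says
$$
\sum_{z,x}\big(c-|\langle z|x\rangle|^2\big)\operatorname{Tr}\big[\omega^{1/2}N_x\omega^{1/2}M_{z,t}^2\big]=0 .
$$
Every term is nonnegative. When $|\langle z|x\rangle|^2<c$ we conclude that $N_x\omega^{\frac12+it}M_z=0$ for all real $t$. By analyticity $N_x\omega^wM_z=0$ for all complex $w$. Taking $w=it$ and passing to adjoints gives (9).

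Conversely, assume (d). Then $S$ commutes with $\omega^wT\omega^{-w}$ for imaginary $w$, and hence for all $w$. It therefore commutes with the ordered products
$$
\tau^n\omega^{-n}=\prod_{k=0}^{n-1}\omega^{k+\frac12}\,T\,\omega^{-k-\frac12},\qquad n\ge1 .
$$
The spectral decompositions of $\tau$ and $\omega$ give $\tau^w\omega^{-w}=\sum_rr^wB_r$, with finitely many distinct $r>0$. By invertibility of Vandermonde matrices, $S$ commutes with each $B_r$, and hence with $K_0$. Thus
$$
c\,\mathcal R_0(\sigma)=\omega^{1/2}K_0^*SK_0\,\omega^{1/2}=\omega^{1/2}ST\omega^{1/2}=c\rho .\qquad∎
$$

## B Intertwiners of product ensembles

*Proof of Lemma 2.* The support projection of $\bar\mu$ commutes with every $\mu_a$, so $\bar\mu$ is invertible. Put $m_{a,t}=\bar\mu^{-\frac12+it}\mu_a\,\bar\mu^{-\frac12-it}$, and define $n_{b,t}$ from $\nu$ in the same way.

We first show that the $m_{a,t}$ generate all operators on $E_1$. Their commutant $\mathcal C$ is a $*$-algebra invariant under conjugation by $\bar\mu^{it}$. So $[\log\bar\mu,\cdot\,]$ is a derivation of $\mathcal C$. Derivations of a finite-dimensional $C^*$-algebra are inner, so it agrees on $\mathcal C$ with $[R,\cdot\,]$ for some $R\in\mathcal C$. Then $[\log\bar\mu,R]=[R,R]=0$. An element of $\mathcal C$ that commutes with $\bar\mu$ commutes with every $\mu_a$, and is therefore scalar. Hence $R$ is scalar, the derivation vanishes, and all of $\mathcal C$ is scalar. This proves the claim, and the same holds for the $n_{b,t}$ on $E_2$.

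Summing the hypothesis over $a$ and $b$ shows that $B$ commutes with $\bar\mu\otimes\bar\nu$. Summing over one index only, and multiplying on both sides by powers of $\bar\mu\otimes\bar\nu$, gives
$$
B(m_{a,t}\otimes I)=(m_{a+k,t}\otimes I)B,\qquad B(I\otimes n_{b,t})=(I\otimes n_{b+l,t})B .
$$
These relations and their adjoints show that $B^*B$ commutes with all operators on $E_1E_2$. After rescaling, $B$ is unitary. Conjugation by $B$ then restricts to an automorphism of the matrix algebra of each tensor factor. Such automorphisms are inner, so $B=u\otimes v$ with $u,v$ unitary.

The hypothesis now reads $u\mu_au^*\otimes v\nu_bv^*=\mu_{a+k}\otimes\nu_{b+l}$. Summing over $b$ and tracing out $E_2$ gives $u\mu_au^*=\mu_{a+k}$, and likewise $v\nu_bv^*=\nu_{b+l}$. Thus $k\in G_\mu$ and $l\in G_\nu$, and irreducibility gives $u\propto u_k$ and $v\propto v_l$. ∎
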